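\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bA}{{\bm A}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\cH}{\mathcal{H}}

\title[Strong convergence by an invariant subspace]{An elementary proof of the strong convergence of forward-backward splitting for jointly sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider forward-backward splitting for the recovery of infinitely many jointly sparse vectors by $\ell_{2,1}$-regularized least squares. Dexter, Tran and Webster proved that the iterates converge strongly, by combining weak convergence, finite identification of zero rows and convergence of angles. We give a short proof of their theorem that needs none of these. The rows of all the iterates lie in the span of the finitely many rows of the data and of the initial guess. Strong convergence then follows from the Bolzano--Weierstrass theorem and two standard inequalities, which we prove in full.
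\end{abstract}

\maketitle

%============================
\section{Introduction}
\label{sec:intro}

A vector with few nonzero entries can often be recovered from far fewer linear measurements than its length \cite{CRT06,Donoho06}. When many vectors are measured with the same matrix and have their nonzero entries in the same positions, it is natural to recover them together. This is the joint sparse recovery, or multiple measurement vector, problem.

We are interested in the case of infinitely many vectors. Let $\bA\in\mathbb{R}^{m\times N}$, with $m$ and $N$ finite. The signals are the columns of an unknown matrix ${\bm c}\in\mathbb{R}^{N\times\mathbb{N}}$ with few significant rows, and the data are $\bu=\bA{\bm c}+{\bm e}\in\mathbb{R}^{m\times\mathbb{N}}$, where ${\bm e}$ is noise. Write $\bx_j$ for the $j$-th row of a matrix $\bx$, and put $\|\bx\|_{2,q}=(\sum_j\|\bx_j\|_2^q)^{1/q}$. One estimates ${\bm c}$ by solving
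\begin{equation}
\label{eq:problem}
\min_{\bx\in\mathbb{R}^{N\times\mathbb{N}}}\ \|\bx\|_{2,1}+\frac{\mu}{2}\|\bA\bx-\bu\|_{2,2}^2,\qquad \mu>0.
\end{equation}

Forward-backward splitting for \eqref{eq:problem} alternates a gradient step on the quadratic term with soft thresholding of the rows. The unknown ranges over an infinite-dimensional space and the objective need not be strictly convex, so the general theory of the method gives only weak convergence \cite{CW05}. The main theorem of Dexter, Tran and Webster \cite[Section 3.2]{DTW} states that the convergence is strong, for every initial guess and every step size in the usual range.

The contribution of this paper is a simpler proof of that theorem, with the same hypotheses and conclusion. It rests on one observation. A gradient step forms linear combinations of rows, and thresholding rescales rows. Hence \emph{no row ever leaves the span of the rows of $\bu$ and of the initial guess}, a space of dimension at most $m+N$. Each run of the algorithm therefore takes place in a Euclidean space, where convergence can be proved in a few lines. The proof quotes no result from optimization or fixed point theory, and does not use the weak topology.

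\subsection{A motivating example: Parameterized PDEs}

In the application behind \cite{DTW}, the solution of a parameterized PDE takes values in a separable Hilbert space $\mathcal{V}$, which an orthonormal basis identifies with $\ell_2$. The rows of $\bu$ are the normalized solutions at $m$ sampled parameters, and the rows of $\bx$ are the $\mathcal{V}$-valued coefficients of a polynomial approximation in the parameters. Our observation says that, if the algorithm is started at zero, every coefficient it computes is a linear combination of the $m$ sampled solutions. Thus the samples determine a finite-dimensional subspace of $\mathcal{V}$ on which the algorithm runs exactly.

\subsection{Related works}

The only earlier proof of the theorem that we know is that of \cite{DTW}, also outlined in \cite{DTW19}. It builds on the analysis of $\ell_1$ minimization in \cite{HYZ08}. It takes a weak limit from the general theory and divides the rows into three classes. One class is shown to vanish after finitely many steps. For the other two, suitable angles are shown to tend to zero, and this is combined with weak convergence. Other strong convergence results for thresholding algorithms, such as \cite{DDD04,FR08,BL08}, treat infinitely many rows of finite length.

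The closest precedent for our argument is due to Garrigos, Rosasco and Villa \cite[Proposition II.1]{GRV18}. In multiple kernel learning, they note that the forward-backward iterates lie in a finite-dimensional space, so that the known weak convergence is strong. Their space comes from a measurement operator of finite rank, and their initial guess is chosen inside it. In \eqref{eq:problem}, the operator $\bx\mapsto\bA\bx$ has infinite rank unless $\bA={\bm 0}$, and we build the space from the data and the initial guess instead.

The finite rank of the data matrix is also a familiar tool. Mishali and Eldar \cite{ME08} use it to reduce support recovery from infinitely many measurement vectors to a finite problem. For finitely many vectors, Petrosyan, Tran and Webster \cite{PTW19} reduce the recovery problem to the row space of the data; see \cite{MCW05,SPP18} for related reductions of $\ell_{2,1}$ minimization. We have not found this idea applied to the iterates in order to prove the theorem of \cite{DTW}.

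The remaining ingredients are standard. Lemma \ref{lem:basic} consists of the usual nonexpansiveness and descent estimates for a proximal gradient step (compare \cite{CW05,BL08,BT09}). The passage from a convergent subsequence to the whole sequence is the classical Fej\'er monotonicity argument \cite[Chapter 5]{BC17}.

\subsection{Organization}

Section \ref{sec:setting} defines the algorithm and proves the two inequalities we need. Section \ref{sec:convergence} proves strong convergence and then records a consequence for the rate. Section \ref{sec:conclusion} comments on the scope of the argument.

%============================
\section{The forward-backward algorithm for joint sparse recovery}
\label{sec:setting}

Replacing $(\bA,\bu)$ by $(\sqrt{\mu}\bA,\sqrt{\mu}\bu)$, we may take $\mu=1$. As in \cite{DTW}, we assume $\|\bu\|_{2,2}<\infty$ and work in the Hilbert space
\[
\cH=\{\bx\in\mathbb{R}^{N\times\mathbb{N}}:\|\bx\|_{2,2}<\infty\}=(\ell_2)^N,
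\qquad
\langle\bx,\bz\rangle=\sum_{j=1}^N\langle\bx_j,\bz_j\rangle_2 .
\]
We abbreviate $\|\cdot\|_{2,2}$ to $\|\cdot\|$. A finite matrix $\bB$ acts on each column of $\bx$ separately, so $\|\bB\bx\|\le\|\bB\|_2\|\bx\|$, where $\|\bB\|_2$ is the spectral norm. Put
\[
\phi_1(\bx)=\|\bx\|_{2,1},\qquad \phi_2(\bx)=\tfrac12\|\bA\bx-\bu\|^2,\qquad \phi=\phi_1+\phi_2,
\]
and let $X^*$ be the set of minimizers of $\phi$ on $\cH$.

For a step size $\tau>0$, the forward operator $G_\tau=I-\tau\nabla\phi_2$ and the backward operator $J_\tau=(I+\tau\partial\phi_1)^{-1}$ are given by
\begin{align}
\label{eq:G}
G_\tau(\bx)&=\bx-\tau\bA^*(\bA\bx-\bu),\\
\label{eq:J}
(J_\tau(\bv))_j&=
\begin{cases}
{\bm 0}, & \|\bv_j\|_2\le\tau,\\
(1-\tau/\|\bv_j\|_2)\,\bv_j, & \|\bv_j\|_2>\tau,
\end{cases}
\qquad 1\le j\le N.
\end{align}
With $S_\tau=J_\tau\circ G_\tau$ and an initial guess $\bx^0\in\cH$, the algorithm is
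\begin{equation}
\label{eq:iteration}
\bx^{k+1}=S_\tau(\bx^k),\qquad k\ge0.
\end{equation}
The condition on the step size is the same as in \cite{DTW}.

\begin{assumption}
\label{ass:step}
With $\bH=\bA^*\bA$, we have $0<\tau<2/\|\bH\|_2$.
\end{assumption}

We derive the two estimates we need directly from \eqref{eq:G} and \eqref{eq:J}.

\begin{lemma}
\label{lem:basic}
Suppose that Assumption \ref{ass:step} holds. Let $\bx,\bz\in\cH$ and $\by=S_\tau(\bx)$. Then
\begin{gather}
\label{eq:nonexpansive}
\|S_\tau(\bx)-S_\tau(\bz)\|\le\|\bx-\bz\|,\\
\label{eq:comparison}
\phi(\by)-\phi(\bz)\le\frac1\tau\langle\bx-\by,\by-\bz\rangle+\frac{\|\bH\|_2}{2}\|\bx-\by\|^2 .
\end{gather}
\end{lemma}

\begin{proof}
Let $\bv=G_\tau(\bx)$, so that $\by=J_\tau(\bv)$. In both cases of \eqref{eq:J} we have $\|\bv_j-\by_j\|_2\le\tau$ and $\langle\bv_j-\by_j,\by_j\rangle_2=\tau\|\by_j\|_2$. The first relation gives $\langle\bv_j-\by_j,\bz_j\rangle_2\le\tau\|\bz_j\|_2$. Subtracting and summing over $j$, we obtain
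\begin{equation}
\label{eq:threshold}
\tau\bigl(\phi_1(\by)-\phi_1(\bz)\bigr)\le\langle\bv-\by,\by-\bz\rangle\qquad\text{for all }\bz\in\cH .
\end{equation}

To prove \eqref{eq:nonexpansive}, let $\bv'=G_\tau(\bz)$ and $\by'=J_\tau(\bv')$. Adding \eqref{eq:threshold} for the triples $(\bv,\by,\by')$ and $(\bv',\by',\by)$ gives $\|\by-\by'\|^2\le\langle\bv-\bv',\by-\by'\rangle$. Hence
\[
\|\by-\by'\|\le\|\bv-\bv'\|=\|(I-\tau\bH)(\bx-\bz)\|\le\|\bx-\bz\|,
\]
since the symmetric matrix $I-\tau\bH$ has its eigenvalues in $(-1,1]$.

To prove \eqref{eq:comparison}, let $\bg=\bA^*(\bA\bx-\bu)$, so that $\bv=\bx-\tau\bg$. From \eqref{eq:threshold}, and by expanding the quadratic $\phi_2$ about $\bx$, we get
\begin{align*}
\phi_1(\by)-\phi_1(\bz)&\le\tfrac1\tau\langle\bx-\by,\by-\bz\rangle-\langle\bg,\by-\bz\rangle,\\
\phi_2(\by)-\phi_2(\bz)&=\langle\bg,\by-\bz\rangle+\tfrac12\|\bA(\by-\bx)\|^2-\tfrac12\|\bA(\bz-\bx)\|^2 .
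\end{align*}
Add the two lines, drop the last term, and use $\|\bA\|_2^2=\|\bH\|_2$.
\end{proof}

%============================
\section{Convergence results}
\label{sec:convergence}

The proof of strong convergence has two steps:
\begin{enumerate}
\item the iterates stay in a finite-dimensional subspace of $\cH$ (Lemma \ref{lem:span});
\item they therefore have a cluster point in norm, which is a minimizer and the limit of the whole sequence (Theorem \ref{thm:strong}).
\end{enumerate}

\subsection{A finite-dimensional invariant subspace}

Given $\bx^0\in\cH$, define
\[
W=\operatorname{span}\{\bu_1,\dots,\bu_m,\ \bx^0_1,\dots,\bx^0_N\}\subset\ell_2 .
\]
The matrices with all rows in $W$ form a subspace $W^N$ of $\cH$, of dimension at most $N(m+N)$.

\begin{lemma}
\label{lem:span}
The iterates \eqref{eq:iteration} satisfy $\bx^k\in W^N$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, each row of $G_\tau(\bx)$ is a linear combination of rows of $\bx$ and $\bu$. By \eqref{eq:J}, each row of $J_\tau(\bv)$ is a scalar multiple of a row of $\bv$. So both operators map $W^N$ into itself, and $\bx^0\in W^N$.
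\end{proof}

\subsection{Strong convergence}

We can now prove the main theorem of \cite{DTW}.

\begin{theorem}
\label{thm:strong}
Suppose that Assumption \ref{ass:step} holds. For every $\bx^0\in\cH$ there is $\bx^*\in X^*$ such that the iterates \eqref{eq:iteration} satisfy $\|\bx^k-\bx^*\|\to0$.
\end{theorem}

\begin{proof}
Let $\gamma=1/\tau-\|\bH\|_2/2>0$. Taking $\bx=\bz=\bx^k$ in \eqref{eq:comparison} gives
\begin{equation}
\label{eq:descent}
\gamma\|\bx^{k+1}-\bx^k\|^2\le\phi(\bx^k)-\phi(\bx^{k+1}).
\end{equation}
The nonnegative sequence $\phi(\bx^k)$ is thus nonincreasing and convergent, and so $\|S_\tau(\bx^k)-\bx^k\|\to0$. Moreover, $\|\bx^k\|\le\phi_1(\bx^k)\le\phi(\bx^0)$.

By Lemma \ref{lem:span}, the bounded sequence $\{\bx^k\}$ lies in a finite-dimensional space. Hence a subsequence converges in norm to some $\bx^*\in W^N$. Since $S_\tau$ is continuous by \eqref{eq:nonexpansive}, we have $S_\tau(\bx^*)=\bx^*$. Then \eqref{eq:comparison} with $\bx=\by=\bx^*$ gives $\phi(\bx^*)\le\phi(\bz)$ for all $\bz\in\cH$, that is, $\bx^*\in X^*$. Finally, by \eqref{eq:nonexpansive},
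\[
\|\bx^{k+1}-\bx^*\|=\|S_\tau(\bx^k)-S_\tau(\bx^*)\|\le\|\bx^k-\bx^*\| .
\]
These distances are nonincreasing and tend to zero along a subsequence, so they tend to zero.
\end{proof}

\subsection{Linear convergence}

Lemma \ref{lem:span} also allows finite-dimensional results on rates to be applied to \eqref{eq:iteration}. We give one example, which plays no part in the proof of Theorem \ref{thm:strong}. It uses the following special case of an error bound of Tseng \cite[Theorem 2]{Tseng10}; see also \cite{ZS17}.

\begin{theorem}[Tseng]
\label{thm:tseng}
On $\mathbb{R}^n$, let $f(\xi)=\frac12\|B\xi-b\|_2^2$ for a matrix $B$ and a vector $b$. Let $P(\xi)=\sum_{K}\omega_K\|\xi_K\|_2$, where the sets $K$ partition $\{1,\dots,n\}$ and all $\omega_K>0$. Put $F=f+P$ and $R(\xi)=(I+\partial P)^{-1}(\xi-\nabla f(\xi))-\xi$. For each $\zeta\ge\min F$ there are $\kappa,\varepsilon>0$ such that
\[
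\operatorname{dist}(\xi,\operatorname{argmin}F)\le\kappa\|R(\xi)\|_2
\quad\text{whenever } F(\xi)\le\zeta \text{ and } \|R(\xi)\|_2\le\varepsilon .
\]
\end{theorem}

We deduce a rate by the standard argument of Luo and Tseng \cite{LT93}.

\begin{corollary}
\label{cor:linear}
In Theorem \ref{thm:strong}, there are $C>0$ and $\rho\in(0,1)$, depending on $\bA$, $\bu$, $\tau$ and $\bx^0$, such that $\|\bx^k-\bx^*\|\le C\rho^k$ for all $k$.
\end{corollary}

\begin{proof}
We may assume $W\ne\{{\bm 0}\}$. An orthonormal basis of $W$ identifies $W^N$ isometrically with some $\mathbb{R}^n$. The restrictions $f$ and $P$ of $\tau\phi_2$ and $\tau\phi_1$ to $W^N$ then have the form required in Theorem \ref{thm:tseng}, and $R=S_\tau-I$. Since $\bx^*\in W^N$, the minimizers of $f+P$ belong to $X^*$.

Put $s_k=\|\bx^{k+1}-\bx^k\|$ and $\Delta_k=\phi(\bx^k)-\phi(\bx^*)$. We know that $\phi(\bx^k)\le\phi(\bx^0)$ and $s_k\to0$. So for all large $k$ there is $\bz^k\in X^*$ with $\|\bx^k-\bz^k\|\le\kappa s_k$. Let $M=(1+\kappa)/\tau+\|\bH\|_2/2$. By \eqref{eq:comparison} with $\bx=\bx^k$ and $\bz=\bz^k$, followed by \eqref{eq:descent},
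\[
\Delta_{k+1}\le Ms_k^2\le\frac{M}{\gamma}(\Delta_k-\Delta_{k+1}).
\]
Thus $\Delta_{k+1}\le\rho^2\Delta_k$ for large $k$, where $\rho=\sqrt{M/(M+\gamma)}$. By \eqref{eq:descent} again, $s_k\le\sqrt{\Delta_k/\gamma}=O(\rho^k)$. Therefore $\|\bx^k-\bx^*\|\le\sum_{l\ge k}s_l=O(\rho^k)$.
\end{proof}

For comparison, \cite[Section 3.3]{DTW} gives $q$-linear convergence when a certain principal submatrix of $\bH$ is positive definite, with an explicit factor for a suitable step size. Corollary \ref{cor:linear} needs no condition on $\bA$, but its rate is $r$-linear and is not explicit.

%============================
\section{Concluding remarks}
\label{sec:conclusion}

Forward-backward splitting for \eqref{eq:problem} converges strongly because each of its orbits is finite-dimensional. Other methods built from the same operations share this property. For example, the resolvent
\[
(I+\tau\nabla\phi_2)^{-1}(\bx)=(I+\tau\bH)^{-1}(\bx+\tau\bA^*\bu)
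\]
also maps $W^N$ into itself. The Douglas--Rachford iterates started at $\bx^0$, whose analysis is left for future work in \cite{DTW}, therefore stay in $W^N$, and weak and strong convergence coincide for them.

Lemma \ref{lem:span} uses two features of the setting of \cite{DTW}: there are finitely many rows, and all columns are measured with the same matrix. It does not apply to the variant in which each of the infinitely many columns has its own sampling matrix.

\end{document}
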